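# Interpolating Capacitated k-Median Solutions without Exceeding the Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that two solutions to a metric $k$-median instance, one with fewer than $k$ facilities and one with more, can be merged into a solution with at most $k$ facilities in which no facility serves more clients than the larger of its two given loads. The cost is at most twice the interpolated cost, and the factor 2 is best possible. Thus the lagrangian duality gap of $k$-median with non-uniform hard capacities is exactly 2, as it is without capacities. The previous merging procedure, due to Chuzhoy and Rabani, multiplies loads by up to 10. If a constant number of additional facilities is allowed, capacities do make a difference: the best factor lies between 1.366 and 1.523, while without capacities it is known to be below 1.31.

We also determine the violations under which the standard LP relaxation has a bounded integrality gap. With $\lceil\alpha k\rceil$ facilities and capacities scaled by $\gamma$ and rounded up, where $\alpha,\gamma\ge1$, the gap is bounded if and only if $\alpha\gamma\ge2$. In particular, doubled capacities suffice with $k$ facilities. The best previous factor for this relaxation with non-uniform capacities was $3+\epsilon$.

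## 1 Introduction

An instance of *capacitated k-median* consists of clients $C$, facilities $F$ with positive integer capacities $u(i)$, a metric $d$ on $C\cup F$, and an integer $k$. A solution $S$ opens some facilities and assigns each client $j$ to an open facility $\varphi(j)$. We wish to minimize $\Phi(S)=\sum_j d(j,\varphi(j))$ while opening at most $k$ facilities and assigning at most $u(i)$ clients to each facility $i$. A $(\beta,\gamma)$-approximation opens at most $k$ facilities, pays at most $\beta$ times the optimum, and exceeds the capacities by a factor of at most $\gamma$.

The lagrangian method of Jain and Vazirani [10] has two steps. The first puts a price on facilities and obtains solutions $S_1,S_2$ with $k_1<k<k_2$ facilities. Write $k=ak_1+bk_2$, where $a+b=1$. The second step, known as *bi-point rounding*, merges them into a solution with at most $k$ facilities. Without capacities this can be done at cost $2(a\Phi(S_1)+b\Phi(S_2))$. Given a constant number of additional facilities, the factor 2 drops to $(1+\sqrt3)/2+\epsilon$ [14], and further to 1.3371 [3] and 1.3064 [9].

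Chuzhoy and Rabani [6] carried the method over to non-uniform capacities, allowing several copies of a facility, and obtained a $(40,50)$-approximation. Their first step exceeds the capacities by a factor of 5, and their second by a further factor of 10. Later work turned to direct LP rounding. With the standard relaxation, a constant approximation is known with violation $3+\epsilon$ for non-uniform capacities, where the ratio is $144+540/\epsilon$ [2], and with violation $2+\epsilon$ for uniform capacities [2, 12]. A constant approximation is also known with about $2k$ facilities and no capacity violation [1]. Stronger relaxations reduce either kind of violation to $1+\epsilon$ [13, 8, 7].

These results bypass the second step of [6], and do not tell us whether it needs any extra capacity. The question concerns the problem itself: *is the optimal cost of a capacitated instance, as a function of $k$, within a constant factor of a convex function?* There is reason for doubt. The clients of one facility of $S_2$ may be spread over many facilities of $S_1$. In the extreme case, closing even one facility of $S_2$ and returning its clients to their facilities in $S_1$ requires opening all of $S_1$. We have not found this question in the literature.

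We answer it with the exact constant. Any two solutions can be merged at cost $2(a\Phi(S_1)+b\Phi(S_2))$ without raising any load above the larger of its two given values, and 2 is optimal (Theorem 6). It follows that a lagrangian multiplier preserving algorithm for facility location yields a $k$-median algorithm with twice the ratio and the *same* capacity violation, even when there is no violation (Corollary 7). For example, the first step of [6], unchanged, now gives an $(8,5)$-approximation in their setting. We do not supply such a facility location algorithm without violation. With a constant number of additional facilities we improve the factor 2 to 1.523, and we prove a lower bound of $(1+\sqrt3)/2$ (Theorem 8). Together with [3, 9], this separates capacitated from uncapacitated bi-point rounding.

The first step of [6] is analyzed against an LP relaxation, and there some violation is unavoidable. We determine how much. For $\alpha,\gamma\ge1$ with $\alpha\gamma\ge2$, we round the standard relaxation to $\lceil\alpha k\rceil$ facilities with loads at most $\lceil\gamma u(i)\rceil$, losing a factor of 99 in cost. For $\alpha\gamma<2$ no constant is possible (Theorem 13). This violation is larger than that of [8, 7], but it is optimal for the relaxation. All our algorithms are deterministic and allow non-uniform hard capacities.

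The merging algorithm replaces the client connections by a transportation plan whose support is a forest. Such plans appear in the work of Li [13] and of Cheng, Mo and Ding [5]. The closest argument is the rescue lemma of [5], which cuts the forest into components with few vertices and selects among them greedily. Its loss is an additive fraction of the total weight, measured against $k$. We need a multiplicative guarantee even when $k=k_2-1$ and $k_2-k_1$ is much smaller than $k$, so our pieces may have to be very large. The LP rounding uses the clustering of [4], the single-demand instances of [11], and the sibling chains of [2]. Its new ingredient is a matching of moves, each of which saves one facility.

## 2 Preliminaries

Capacities are *hard*: each facility is opened at most once. The *soft* capacities of [6] are the special case in which every facility has $|C|$ copies. Distances are non-negative integers, and distinct points may be at distance zero. We write $|S|$ for the number of open facilities in $S$. The *load* of a facility is the number of clients assigned to it. A solution is $\gamma$*-feasible* if each facility $i$ has load at most $\gamma u(i)$, and *feasible* if it is 1-feasible. Let $z_k^*$ be the least cost of a feasible solution with at most $k$ facilities. Whenever we use $z_k^*$, we assume that such a solution exists.

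A polynomial time algorithm is $(\rho,\gamma)$*-LMP* (lagrangian multiplier preserving) if, for any given price $\lambda>0$, it returns a $\gamma$-feasible solution $S$ such that
$$\Phi(S)+\rho\lambda|S|\le\rho\,(\Phi(S')+\lambda|S'|)\qquad\text{for every feasible }S'.$$
By [6, Lemma 6], there is a $(4,5)$-LMP algorithm for soft capacities.

The standard relaxation, denoted (LP), is
$$
\begin{array}{lll}
\text{minimize} & \sum_{i\in F}\sum_{j\in C} d(i,j)x_{ij} & \\
\text{s.t.} & \sum_{i} x_{ij}=1 & \forall j\in C\\
& \sum_j x_{ij}\le u(i)y_i & \forall i\in F\\
& \sum_i y_i\le k & \\
& 0\le x_{ij}\le y_i\le 1 & \forall i\in F,\ j\in C.
\end{array}
$$
When $y_i>0$, the vector $(x_{ij}/y_i)_j$ is a convex combination of incidence vectors of sets of at most $u(i)$ clients. So for soft capacities, (LP) has the same value as the star relaxation of [6] with a bound of $k$ on the number of stars in place of opening costs.

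## 3 Forests

This section contains the combinatorial part of the merging algorithm. Let $H$ be a bipartite forest with sides $P$ and $Q$, and with non-negative weights $w$ on $Q$. The *surplus* of a vertex set $X$ is $|X\cap Q|-|X\cap P|$. Let $m=|Q|-|P|\ge1$ be the surplus of $H$. For $Y\subseteq Q$, let $N(Y)$ be its set of neighbors, and put
$$\operatorname{gain}(Y)=|Y|-|N(Y)|.$$
Then $\operatorname{gain}(Q)\ge m$, and the gain of a disjoint union is at least the sum of the gains. Given an integer $1\le t\le m$, we want a light set of gain at least $t$. We give two constructions.

The first has an integer parameter $s\ge1$. It records subsets of $Q$, each with an integer label. Root every tree arbitrarily. For a vertex $v$ of the current forest, let $T_v$ be its subtree and $\sigma(v)$ the surplus of $T_v$. While some vertex has $\sigma(v)\ge s+1$, take a deepest such $v$. Every child $c$ of $v$ then has $\sigma(c)\le s$.

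1. If $v\in Q$, record $T_c\cap Q$ with label $\sigma(c)$ for each child $c$. Delete $T_v$.
2. If $v\in P$, the surpluses of the children's subtrees sum to $\sigma(v)+1$. Choose an inclusion-minimal collection of these subtrees with total surplus $\Sigma\ge s+1$. Record their vertices in $Q$ as one set, with label $\Sigma-1$. Delete these subtrees and keep $v$.

When no such vertex remains, record $T_v\cap Q$ with label $\sigma(v)$ for each remaining root $v$. Finally, discard the sets with non-positive labels.

**Claim 1.** The resulting sets are disjoint. Each has gain at least its label, every label is at most $2s-1$, and the labels sum to at least $sm/(s+1)$.

**Proof:** Sets recorded in the loop are deleted at once, which gives disjointness. We delete only subtrees rooted in $Q$, so a surviving vertex of $Q$ retains all its original neighbors. Hence $N(T_c\cap Q)\subseteq T_c$ whenever $c$ is a root or belongs to $P$. In rule 2, the only neighbor outside the chosen subtrees is $v$. This proves the bound on the gains. Minimality gives $\Sigma\le2s$ in rule 2, and all other labels are at most $s$.

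An iteration deletes a set of some surplus $\Delta\ge s+1$, and records labels that sum to $\Delta-1\ge s\Delta/(s+1)$. Let $m'$ be the surplus of the final forest. The positive labels sum to at least
$$\frac{s}{s+1}(m-m')+\max\{m',0\}\ge\frac{sm}{s+1}.\qquad\square$$

**Lemma 2.** For every integer $s\ge1$, we can find in polynomial time a set $Y\subseteq Q$ with $\operatorname{gain}(Y)\ge t$ and
$$w(Y)\le\frac{(s+1)(t+2s-2)}{sm}\,w(Q).$$
In particular, $s=1$ gives $w(Y)\le(2t/m)\,w(Q)$.

**Proof:** If $t>sm/(s+1)$, take $Y=Q$. Otherwise, sort the sets of Claim 1 by non-decreasing ratio of weight to label. Let $Y$ be the union of the shortest prefix whose labels sum to at least $t$. This sum is at most $t+2s-2$. The weight per unit of label in the prefix is at most that in the whole list, which is at most $(s+1)w(Q)/(sm)$. □

The second construction improves on the bound $2t/m$ when $t/m>1/4$.

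**Lemma 3.** We can find in polynomial time a set $Y\subseteq Q$ with $\operatorname{gain}(Y)\ge t$ and $w(Y)\le\sqrt{t/m}\;w(Q)$.

**Proof:** We use induction on the number of vertices. If $m=t$, take $Y=Q$. Assume $m>t$, and suppose first that some $p\in P$ has degree at most 2.

If $p$ is isolated, delete it. If it has one neighbor, delete both vertices. In either case the surplus does not decrease, the total weight does not increase, and the remaining vertices of $Q$ keep their neighborhoods. So induction applies.

If $p$ has two neighbors $q,q'$, contract $q,p,q'$ into one vertex of $Q$ of weight $w(q)+w(q')$. The result is a bipartite forest with the same surplus and total weight. Apply induction to it. If the resulting set contains the new vertex, replace that vertex by $q$ and $q'$. This adds one element and one neighbor, so both gain and weight are preserved.

Now suppose that every vertex of $P$ has degree at least 3. Counting edges gives $3|P|\le|P|+|Q|-1$. Thus $|P|\le m-1$ and $|Q|\le2m-1$. Delete a heaviest vertex of $Q$. The surplus becomes $m-1\ge t$, and the remaining weight is at most
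$$\frac{2m-2}{2m-1}\,w(Q)\le\sqrt{\frac{m-1}{m}}\;w(Q),$$
because $4m(m-1)\le(2m-1)^2$. Induction gives a set of at most $\sqrt{t/(m-1)}$ times this weight, as required. □

## 4 k-Median

Let $S_1,S_2$ be solutions with open sets $A,B$ of sizes $k_1<k<k_2$. The sets may intersect. Denote the assignments by $\varphi_1,\varphi_2$, the costs by $\Phi_1,\Phi_2$, and the loads by $\ell_1,\ell_2$, where closed facilities have load zero. Put
$$m=k_2-k_1,\qquad t=k_2-k,\qquad a=t/m,\qquad b=1-a,$$
so that $k=ak_1+bk_2$. Call a solution *dominated* if every facility $i$ has load at most $\max\{\ell_1(i),\ell_2(i)\}$. If $S_1$ and $S_2$ are $\gamma$-feasible, then so is every dominated solution. The algorithm has two phases, and neither looks at the capacities.

**Phase 1.**

Call $i$ a *source* with supply $\ell_2(i)-\ell_1(i)$ if this number is positive. Call it a *sink* with demand $\ell_1(i)-\ell_2(i)$ if that number is positive. Compute an optimal basic solution $\pi$ of the transportation problem from sources to sinks with costs $d$. It is integral, and its support is a forest.

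Let $P=A\setminus B$ and $Q=B\setminus A$. Let $H$ be the forest on $P\cup Q$ that joins $q\in Q$ to $p\in P$ when $\pi(q,p)>0$. Its surplus is $m$. Give each $q\in Q$ the weight $w(q)=\sum_i\pi(q,i)d(q,i)$, where the sum is over all sinks, including those in $A\cap B$.

**Claim 4.** $w(Q)\le\Phi_1+\Phi_2$.

**Proof:** Send one unit from $\varphi_2(j)$ to $\varphi_1(j)$ for each client $j$. This flow costs at most $\Phi_1+\Phi_2$, and its net outflow at $i$ is $\ell_2(i)-\ell_1(i)$. Decompose it into cycles and source-to-sink paths. Dropping the cycles and shortcutting the paths gives a transportation plan of no greater cost. Finally, $w(Q)$ is at most the cost of $\pi$. □

**Phase 2.**

Given $Y\subseteq Q$ of gain at least $t$, define a solution $S(Y)$ as follows. Open $(B\setminus Y)\cup N(Y)$. For each $q\in Y$ and each sink $i$, move $\pi(q,i)$ of the clients that $q$ serves in $S_2$ to $i$. As $\ell_1(q)=0$, this moves all the clients of $q$. Every other client keeps its assignment in $S_2$.

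**Claim 5.** $S(Y)$ is a dominated solution with at most $k$ facilities and cost at most $\Phi_2+w(Y)$.

**Proof:** It opens $k_2-\operatorname{gain}(Y)\le k$ facilities. All sinks belong to $A$. A sink that receives a client therefore belongs to $A\cap B$ or to $N(Y)$, and is open. Its load is at most $\ell_2(i)+(\ell_1(i)-\ell_2(i))=\ell_1(i)$. No other load increases. Moving a client from $q$ to $i$ raises its cost by at most $d(q,i)$. □

The algorithm outputs the cheapest of three solutions: $S_1$, the solution $S(Y)$ for the set of Lemma 2 with $s=1$, and the solution $S(Y)$ for the set of Lemma 3. We can now prove our main result.

**Theorem 6.** The algorithm finds in polynomial time a dominated solution with at most $k$ facilities and cost at most $2(a\Phi_1+b\Phi_2)$. For any constant smaller than 2, such a solution need not exist.

**Proof:** We consider three cases.

*Case 1:* $a\le1/4$. By Lemma 2 and Claims 4 and 5, the second solution costs at most $2a\Phi_1+(1+2a)\Phi_2$. This suffices, since $1+2a\le2b$.

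*Case 2:* $(1-2a)\Phi_1\le2b\Phi_2$. Then $S_1$ satisfies the bound.

*Case 3:* Neither condition holds. Put $r=\sqrt a$, so that $1/2<r<1$. We have
$$2(1-r)(1+r)\Phi_2<(1-2r^2)\Phi_1\le2r(1-r)\Phi_1,$$
and hence $(1+r)\Phi_2<r\Phi_1$. By Lemma 3 and Claims 4 and 5, the third solution costs at most
$$r\Phi_1+(1+r)\Phi_2=2(a\Phi_1+b\Phi_2)-(2r-1)\big(r\Phi_1-(1+r)\Phi_2\big).$$
The subtracted term is positive, so the bound follows.

The usual uncapacitated example shows tightness. Take a star with $k+1$ unit edges, a facility of capacity $k+1$ at every vertex, and a client at every leaf. Let $S_1$ open the center and $S_2$ all the leaves. Then $a=1/k$ and $a\Phi_1+b\Phi_2=1+1/k$. Every solution with at most $k$ facilities costs at least 2. □

By LP duality, the lagrangian bound $\max_{\lambda\ge0}\min_{S\text{ feasible}}(\Phi(S)+\lambda(|S|-k))$ is the least cost of a convex combination of feasible solutions of average size at most $k$. A basic optimal combination is a single solution, or a pair of average size exactly $k$. Theorem 6 therefore says that the supremum of the ratio of $z_k^*$ to this bound is exactly 2. It also has the following algorithmic form.

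**Corollary 7.** Let $\rho\ge1$ be a fixed rational number and let $\gamma\ge1$. A $(\rho,\gamma)$-LMP algorithm yields a $(2\rho,\gamma)$-approximation for capacitated $k$-median. Conversely, a $(\rho,\gamma)$-approximation yields a $(\rho,\gamma)$-LMP algorithm.

**Proof:** We search over the price as in [10]. The solution $S$ returned at price $\lambda$ satisfies
$$\Phi(S)\le\rho\big(z_k^*+\lambda(k-|S|)\big).$$
At $\lambda=0$ we obtain this by opening all facilities and computing an optimal assignment. If that solution has at most $k$ facilities, or if the search ever finds one with exactly $k$, we are done. For $\lambda>|C|\max d$, the inequality forces $|S|\le k$. So bisection finds prices $\lambda_2<\lambda_1\le\lambda_2+\eta$ whose solutions have $k_2>k>k_1$ facilities. Since $k-k_1=bm$ and $k_2-k=am$,
$$a\Phi_1+b\Phi_2\le\rho z_k^*+\rho\,abm\,(\lambda_1-\lambda_2)\le\rho z_k^*+\rho|F|\eta.$$
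Apply Theorem 6. Choose $\eta$ so that $2\rho|F|\eta$ is less than the reciprocal of the denominator of $\rho$. As costs are integers, the output costs at most $2\rho z_k^*$.

For the converse, run the approximation for every feasible value of $k$, and return the solution that minimizes $\Phi(S)+\rho\lambda|S|$. □

The tight example above has $k_2=k+1$, so one additional facility defeats it. We next bound the factor when such facilities are available.

**Theorem 8.** For every $0<\epsilon\le1$, we can find in polynomial time a dominated solution with $k+O(1/\epsilon^2)$ facilities and cost at most
$$(1+\epsilon)^2\,\frac{5+4\sqrt2}{7}\,(a\Phi_1+b\Phi_2).$$
For any constant factor below $(1+\sqrt3)/2$, there are feasible $S_1,S_2$ for which no feasible solution achieves that factor, even with $k+o(k)$ facilities.

**Proof:** Put $s=\lceil1/\epsilon\rceil$. If $\Phi_1\le\Phi_2$, output $S_1$. Otherwise, if $t\le2s^2$, output $S_2$. In both cases the cost is at most $a\Phi_1+b\Phi_2$. In the remaining case Lemma 2 gives $w(Y)\le(1+\epsilon)^2a\,w(Q)$. The cheaper of $S_1$ and $S(Y)$ then costs at most $(1+\epsilon)^2$ times
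$$\min\{\Phi_1,\ a\Phi_1+(1+a)\Phi_2\}\le\frac{2a^2\Phi_1+b\,(a\Phi_1+(1+a)\Phi_2)}{2a^2+b}=\frac{1+a}{1-a+2a^2}\,(a\Phi_1+b\Phi_2).$$
The last fraction is largest at $a=\sqrt2-1$, where it equals $(5+4\sqrt2)/7<1.523$.

For the lower bound we put tight capacities on a complete bipartite instance of the kind used in [3]. Fix rationals $a\in(0,1)$ and $\eta>0$, and take a large integer $n$ for which $\eta n$ and $b\eta n$ are integers. Let $A$ consist of $n$ facilities of capacity $(1+\eta)n$, and $B$ of $(1+\eta)n$ other facilities of capacity $n$. For each pair $(p,q)\in A\times B$, create a client joined to $p$ by an edge of length $1+2a$ and to $q$ by an edge of length 1. Use the shortest path metric, which can be scaled to integers. The solutions $S_1$ and $S_2$ assign the clients along these edges. Then $k=(1+b\eta)n$, and the interpolated cost per client is $a(1+2a)+b=1+2a^2$.

Consider a feasible solution with at most $k+\theta\eta n$ facilities, where $\theta\le a$. Suppose it opens a fraction $\xi$ of $A$ and a fraction $\zeta$ of $B$. Counting capacity and facilities gives
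$$\xi+\zeta\ge1,\qquad \xi+\zeta+\eta\zeta\le1+\eta(b+\theta).$$
Hence $\zeta\le b+\theta$ and $1-\xi\ge\zeta-\eta$.

Every client pays at least 1. By the capacities, at least a fraction $1-\zeta$ of the clients are served in $A$, and these pay an extra $2a$. A fraction $(1-\xi)(1-\zeta)$ have neither neighbor open. These travel along at least three edges and pay a further 2. The cost per client is thus at least
$$1+2a(1-\zeta)+2\zeta(1-\zeta)-2\eta=1+2a+2\zeta(b-\zeta)-2\eta\ge1+2a-2\theta-2\eta.$$
With $o(k)$ additional facilities, $\theta\to0$ as $n\to\infty$. Since $\eta$ is arbitrary, no factor below $(1+2a)/(1+2a^2)$ is possible. This tends to $(1+\sqrt3)/2$ as $a\to(\sqrt3-1)/2$. □

## 5 The LP Relaxation

We turn to the violation that is forced by using (LP) as the lower bound. Fix a rational $\gamma\in[1,2]$, and put $\alpha=2/\gamma$ and $U_i=\gamma u(i)$. Let $(x,y)$ be an optimal solution of (LP), of value $Z$. Write $\bar d_j=\sum_id(i,j)x_{ij}$ and $\ell_i=\sum_jx_{ij}$.

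We route the clients' demand fractionally to at most $\lceil\alpha k\rceil$ facilities, so that facility $i$ receives at most $U_i$. Integrality of minimum cost flow then gives an assignment of no greater cost with loads at most $\lceil U_i\rceil$. The following claim is used in both phases of the rounding.

**Claim 9.** Let $G\subseteq F$, and let $r_i\ge0$ and $0\le h_i\le U_i$ for $i\in G$. Suppose $\sum_ih_i/U_i\le q-\theta$, where $q$ is an integer and $0<\theta\le1$. We can find a vector $h'$ with at most $q$ non-zero entries such that $0\le h'_i\le U_i$, $\sum_ih'_i=\sum_ih_i$, and $\sum_ir_ih'_i\le\theta^{-1}\sum_ir_ih_i$.

**Proof:** Minimize $\sum_ir_ih'_i$ subject to $0\le h'_i\le U_i$, $\sum_ih'_i=\sum_ih_i$ and $\sum_ih'_i/U_i\le q-\theta$. At an optimal vertex, at most two entries lie strictly between their bounds, and at most $q-1$ are at their upper bounds. We are done unless both counts are attained.

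In that case call the two partial entries 1 and 2, with $r_1\le r_2$, and let $E=h'_1+h'_2$. We have $h'_1/U_1+h'_2/U_2\le1-\theta$, so $\max\{U_1,U_2\}\ge E$. If $U_1\ge E$, put all of $E$ on facility 1, at no extra cost. Otherwise $h'_1\le(1-\theta)U_1\le(1-\theta)E$, so $h'_2\ge\theta E$. Putting all of $E$ on facility 2 then costs at most $r_2h'_2/\theta$. □

**Phase 1.**

Scan the clients by non-decreasing $\bar d_j$. Make $j$ a *center* if its distance from every earlier center exceeds $6\bar d_j$. Distinct centers satisfy $d(v,v')>6\max\{\bar d_v,\bar d_{v'}\}$. Each client $j$ has a center $c(j)$ with $d(j,c(j))\le6\bar d_j$ and $\bar d_{c(j)}\le\bar d_j$.

Assign each facility $i$ to a nearest center, and let $r_i$ be its distance from that center. For every client $j$,
$$r_i\le d(i,c(j))\le d(i,j)+6\bar d_j.\tag{1}$$
Let $F_v$ be the set of facilities assigned to $v$. Define its demand, cost and budget by
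$$D_v=\sum_{i\in F_v}\ell_i,\qquad K_v=\sum_{i\in F_v}r_i\ell_i,\qquad V_v=\alpha\sum_{i\in F_v}y_i.$$
Note that $\sum_vV_v\le\alpha k$ and $\sum_{i\in F_v}\ell_i/U_i\le V_v/2$.

Call $v$ *small* if $V_v<1$, and in that case put $\delta_v=1-V_v$. Since $\sum_iy_i\ge1$, a small center is not the only center. Let $R_v$ be its distance to the nearest other center.

**Claim 10.** If $v$ is small, then $\delta_v<1/3$ and $\gamma>4/3$. Moreover,
$$\sum_vK_v\le7Z,\qquad\sum_{v\text{ small}}\delta_vD_vR_v\le\frac{14}{3}Z.$$

**Proof:** Let $v$ be small. Every facility outside $F_v$ is at distance at least $R_v/2$ from $v$. Therefore
$$\delta_v\le1-\sum_{i\in F_v}y_i\le\sum_{i\notin F_v}x_{iv}\le\frac{2\bar d_v}{R_v}<\frac13.$$
This also gives $1>V_v>2\alpha/3$, so $\gamma>4/3$.

Multiplying (1) by $x_{ij}$ and summing over $i$ and $j$ bounds $\sum_vK_v$. For the last inequality, take a small $v$, a facility $i\in F_v$ and a client $j$. If $c(j)=v$, then $\delta_vR_v\le2\bar d_v\le2\bar d_j$. Otherwise $R_v\le d(v,i)+d(i,c(j))\le2d(i,c(j))$. In both cases $\delta_vR_v\le\frac23(d(i,j)+6\bar d_j)$. Multiply by $x_{ij}$ and sum again. □

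Route the demand along $x$, and then from each facility to its center. This costs at most $8Z$ and leaves $D_v$ units at $v$. Put $q_v=\lceil V_v/2+1/3\rceil$. By Claim 9 with $h=\ell$ and $\theta=1/3$, the demand at $v$ can be served by at most $q_v$ facilities of $F_v$ at cost at most $3K_v$. We call this the *default service* of $v$.

The allowance $q_v$ exceeds the budget $V_v$ in just two situations. One is that $v$ is small, and then $q_v=1$. The other is that $4/3<V_v<2$, and then $q_v=2$; we call such a center *medium*. Indeed, $q_v=1$ for $V_v\le4/3$, $q_v=2$ for $4/3<V_v\le10/3$, and $q_v<V_v/2+4/3<V_v$ beyond that. Let $s_v=\max\{0,V_v-q_v\}$ be the unused budget of $v$.

**Phase 2.**

We now remove the excess facilities. Order the unordered pairs of centers by distance, breaking ties in a fixed way. For a small center $v$, let $e(v)$ be the first pair that contains $v$. For each center $v_0$, list the small centers $v_1,v_2,\dots$ other than $v_0$ with $e(v_l)=\{v_l,v_0\}$, in the order of these pairs. Define the *target* of $v_l$ to be $\tau(v_l)=v_{l-1}$.

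By the triangle inequality, $d(v,\tau(v))\le2R_v$. A small center is the target of at most two centers, and any other center is the target of at most one.

We define two kinds of *moves*, each with a weight $\omega$.

1. For a medium center $v$, a move involving $v$ alone, with $\omega=2-V_v$.
2. For a small center $v$ with $\delta_v>s_{\tau(v)}$, a move involving $v$ and $\tau(v)$, with $\omega=\delta_v-s_{\tau(v)}$.

**Claim 11.** For each move, the demand of its centers can be served by their own facilities, using at least one facility fewer than the sum of their allowances. The costs of these services satisfy $\sum_{\text{moves}}\omega\cdot\text{cost}\le70Z$.

**Proof:** For a move of the first kind, $V_v/2=1-\omega/2$. Claim 9 with $q=1$ and $\theta=\omega/2$ gives cost at most $2K_v/\omega$.

For a move of the second kind, put $v'=\tau(v)$ and $q=q_{v'}\ge1$. We may use $q$ facilities. We have
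$$V_{v'}\le q+s_{v'}=q+\delta_v-\omega.\tag{2}$$

*Case 1:* $D_{v'}\le3D_v$. By (2), $(V_v+V_{v'})/2\le(q+1-\omega)/2\le q-\omega/2$. Apply Claim 9 on $F_v\cup F_{v'}$ with $h=\ell$ and $\theta=\omega/2$. To realize the new loads, first send at most $\max\{D_v,D_{v'}\}\le3D_v$ units between the two centers, and then let each center supply its own facilities. The cost is at most $6D_vR_v+2(K_v+K_{v'})/\omega$.

*Case 2:* $D_{v'}>3D_v$. Send the demand of $v$ to $v'$, and put $h_i=(1+D_v/D_{v'})\ell_i\le\frac43\ell_i$ for $i\in F_{v'}$. By Claim 10, $\gamma>4/3$, so $h_i\le U_i$. By (2),
$$\sum_{i\in F_{v'}}\frac{h_i}{U_i}\le\frac23V_{v'}\le\frac23\Big(q+\frac13-\omega\Big)\le q-\frac{2\omega}3.$$
Claim 9 with $\theta=2\omega/3$ gives total cost at most $2D_vR_v+2K_{v'}/\omega$.

Each center is involved in at most three moves, and $\omega\le\delta_v$ for a move of the second kind. By Claim 10,
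$$\sum_{\text{moves}}\omega\cdot\text{cost}\le6\sum_vK_v+6\sum_{v\text{ small}}\delta_vD_vR_v\le42Z+28Z.\qquad\square$$

Put $t=\sum_vq_v-\lceil\alpha k\rceil$. If $t\le0$, the default services suffice.

**Claim 12.** If $t>0$, we can find in polynomial time $t$ moves of total cost at most $70Z$, no two of which share a center.

**Proof:** Regard the moves as the edges of a multigraph on the centers, giving each move of the first kind a private second endpoint. This graph is bipartite. To see this, direct each edge of the second kind from $v$ to $\tau(v)$. Out-degrees are at most one, so every cycle is a directed cycle of small centers. Along it, $e(\tau(v))$ never comes after $e(v)$. Thus $e(v)$ is the same pair throughout the cycle. As $v\in e(v)$, the cycle has length two.

The weights $\omega$ form a fractional matching. A small center meets at most three edges, each of weight below $1/3$. Any other center meets at most one edge of the first kind, of weight below $2/3$, and at most one of the second kind.

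A center with $s_v>0$ is not small, so it is a target at most once. Hence
$$\sum_{\text{moves}}\omega\ \ge\sum_{v\text{ medium}}(2-V_v)+\sum_{v\text{ small}}\delta_v-\sum_vs_v=\sum_v(q_v-V_v)\ge t.$$
Scale the weights down so that they sum to $t$. By Claim 11, the resulting fractional matching costs at most $70Z$. Since the graph is bipartite, a minimum cost flow computation finds an integral matching of size $t$ and no greater cost. □

Perform these moves, and give every other center its default service. The sets $F_v$ are disjoint, so no facility takes part in two services. At most $\lceil\alpha k\rceil$ facilities are used, and the total cost is at most $8Z+21Z+70Z=99Z$. This gives the positive half of our last theorem.

**Theorem 13.** Let $\alpha,\gamma\ge1$ be rational. If $\alpha\gamma\ge2$, then for every instance on which (LP) is feasible we can find in polynomial time a solution with at most $\lceil\alpha k\rceil$ facilities, loads at most $\lceil\gamma u(i)\rceil$, and cost at most 99 times the value of (LP). If $\alpha\gamma<2$, such a solution need not exist for any constant in place of 99, even with uniform capacities.

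**Proof:** If $\alpha\gamma\ge2$, run the algorithm of this section with $\min\{\gamma,2\}$ in place of $\gamma$.

If $\alpha\gamma<2$, we adapt the standard gap example (see [13, 8]). Choose $u$ so large that $n=\lceil\gamma u\rceil+1$ satisfies $\alpha n<2u$. Take $M$ sites at pairwise distance 1, where $u$ divides $M$. Each site has $n$ clients and two facilities of capacity $u$. Let $k=Mn/u$. Setting $y_i=n/(2u)$ and splitting every client equally between the two facilities of its site gives a solution of (LP) of value zero. An integral solution of cost zero with loads at most $\lceil\gamma u\rceil$ must open all $2M$ facilities. For large $M$, this is more than $\lceil\alpha k\rceil$. □
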